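# Forecasting Gaussian Processes at irregular times without knowing the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian Process is observed in Gaussian noise of known variance $\sigma^2$ at $m$ times. The times may be any sequence chosen independently of the observed values. We give a forecaster that is not told the kernel and has expected cumulative excess log loss at most $M^{o(1)}(1+\mathcal I)$, where $\mathcal I$ is the excess loss of the Bayes forecaster that knows the kernel. Here $M=16mS(1+T\Omega)$ is built from three given bounds: $S$ on the signal-to-noise ratio, $T$ on the time span, and a frequency $\Omega$ beyond which the spectrum has mass at most $\sigma^2/m$. The forecaster uses $\mathrm{poly}(M)$ exact arithmetic operations. For $\ell$ sinusoids with unknown frequencies and independent Gaussian amplitudes, the bound is $\ell M^{o(1)}$. The methods we know of for arbitrary times either guarantee only order $\sqrt m$ or take time exponential in $\ell$.

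Loper, Blei, Cunningham and Paninski [1] proved that Latent Exponentially Generated (LEG) kernels approximate every continuous integrable stationary kernel on the line. Their goal was a black-box method for irregularly sampled time series. The step left without a guarantee is learning the kernel, which they do by local search on a nonconvex likelihood. We prove a guarantee for black-box forecasting by a different algorithm. The price of not knowing the kernel is the factor

$$\Gamma(M)=\exp\!\big(C_0(\log M)^{2/3}(\log\log M)^{1/3}\big)=M^{o(1)},$$

where $C_0$ is an absolute constant that may differ between statements.

- Section 1 sets up the forecasting problem and recalls causal whitening.
- Section 2 describes the algorithm, a cascade of whitening filters that see the data at decreasing noise levels.
- Section 3 analyzes the cascade for an arbitrary finite dictionary of bounded features (Theorem 1).
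- Section 4 deduces the results for stationary kernels (Theorem 2) and LEG kernels, and compares them with earlier work.
- Section 5 gives extensions and limitations.

## 1 Some known facts about forecasting

### 1.1 The Bayes forecaster

Let $z\sim\mathcal N(0,K)$ in $\mathbb R^m$, and let $y=z+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$. At step $k$ a **forecaster** has seen $y_1,\dots,y_{k-1}$. It outputs a point forecast $\hat z_k$ or a density $q_k$, and it may use independent randomness. Its **excess log loss** is

$$\mathcal R=\mathbb E\sum_{k=1}^m\log\frac{\mathcal N(y_k;z_k,\sigma^2)}{q_k(y_k)}.$$

Define

$$\mathcal I=\tfrac12\log\det(I+K/\sigma^2),\qquad \mathcal V=\sum_k \mathrm{Var}(z_k\mid y_1,\dots,y_{k-1}).$$

**Proposition 1.** *Every forecaster has $\mathcal R\ge\mathcal I$ and $\mathbb E\sum_k(\hat z_k-z_k)^2\ge\mathcal V$. The Bayes forecaster, which knows $K$, attains both bounds. Moreover $\mathcal V\ge2\sigma^2\mathcal I$.*

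*Proof.* Conditional densities and conditional means minimize the two losses. If $P_k$ is the $k$th conditional variance, the least excess log loss is $\frac12\sum_k\log(1+P_k/\sigma^2)=\mathcal I$. The last claim follows from $\log(1+x)\le x$. □

For a LEG kernel and increasing times, the Bayes forecaster is the Kalman filter.

### 1.2 Causal whitening

Write $|u|$ for the Euclidean norm. Write $\|u\|_k$ and $\langle u,v\rangle_k$ for the norm and inner product over the first $k$ coordinates.

For $Q\succeq0$, let $\mathrm{wh}(Q)$ be the inverse of the lower Cholesky factor of $I+Q$. Then $V=\mathrm{wh}(Q)$ is lower triangular and $V(I+Q)V^\top=I$. Consequently

$$\|Vu\|_k\le\|u\|_k,\qquad VQV^\top\preceq I,\qquad -\sum_k\log V_{kk}^2=\log\det(I+Q)\le\operatorname{tr}Q. \tag{1}$$

The first $k$ rows of $V$ depend only on the leading $k\times k$ block of $Q$.

## 2 Algorithms

### 2.1 Model definitions

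Until Section 4 we take $\sigma=1$.

**Definition 1 (Dictionary model).** There are fixed vectors $a_1,\dots,a_p\in[-1,1]^m$, called **atoms**. Their $k$th coordinates are revealed at the start of step $k$. The forecaster is given a number $M\ge\max\{16,m,p\}$. We assume that $\operatorname{tr}K\le M$ and that there are $\mu_j\ge0$ with

$$\sum_j\mu_j\le M,\qquad \Big\|K-\sum_j\mu_ja_ja_j^\top\Big\|_*\le\delta,$$

where $\|\cdot\|_*$ is the nuclear norm. The forecaster does not know $K$, $\mu$ or $\delta$.

Set $L=\log M$ and

$$\tau=4\sqrt L,\qquad \rho=e^{L^{1/3}(\log L)^{2/3}},\qquad D=e^{L^{2/3}(\log L)^{1/3}},$$

$$r=\lceil L/\log\rho\rceil,\qquad h=\lceil 2L/\log D\rceil,\qquad \theta_i=r\rho^{\,r-i}\quad(0\le i\le r).$$

Then $r\ge2$, $\theta_0\ge2M$, $D^{h}/p\ge\rho$ and $D^{h-1}\le M^2$. A standard normal variable exceeds $\tau$ in absolute value with probability at most $2M^{-8}$. We write $X\lesssim Y$ if $X\le L^{C}Y$ for an absolute constant $C$.

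The norm of a vector is not known until its last coordinate arrives, so we normalize at every scale at once.

**Definition 2 (Stopped copies).** Let $\mathcal S=\{2^l/M: l=0,\dots,\lceil2\log_2M\rceil\}$. For $\lambda\in\mathcal S$, the vector $u[\lambda]$ has $k$th coordinate $u_k/\lambda$ if $\|u\|_k\le\lambda$, and $0$ otherwise.

We always have $|u[\lambda]|\le1$. If $|u|\le M$, then for each $k$ some $\lambda\in\mathcal S$ satisfies

$$\lambda\le\max\{2\|u\|_k,\,1/M\},\qquad u=\lambda\,u[\lambda]\ \text{ on the first $k$ coordinates.} \tag{2}$$

### 2.2 The tracker

The tracker denoises a signal that is close to a combination of given vectors with small total weight.

**Algorithm 1: track**

*Input:* a vector $v$ and a list $\mathcal U$ of $P$ vectors of norm at most 1. *Output:* a vector $f$.

Set $\pi_u=1/P$ for each $u\in\mathcal U$. For $k=1,\dots,m$:

1. Let $\hat\phi_k=\sum_u\pi_uu_k$ and $\chi_k=\operatorname{sign}(v_k-\hat\phi_k)$.
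2. Multiply each $\pi_u$ by $1+\chi_ku_k/2$.
3. Let $f_k=\hat\phi_k$ if $|v_k-\hat\phi_k|\le2\tau$, and $f_k=v_k$ otherwise.

### 2.3 The cascade

Layer $i$ whitens the output of the previous layer and views the result in noise of variance $\theta_i$. An atom that correlates with this view raises an alarm, and later layers then give it more weight. The number $n_i(j,c)$ records the step from which atom $j$ carries weight $D^c/p$.

**Algorithm 2: cascade**

Set $W_0=I$, $f_0=0$, $n_0(j,0)=1$, and $n_0(j,c)=\infty$ for $1\le c\le h$. For $i=1,\dots,r$:

1. For $0\le c\le h$, let $s_{ijc}$ be $W_{i-1}a_j$ with the coordinates before step $n_{i-1}(j,c)$ set to zero.
2. Let
$$Q_i=\frac{f_{i-1}f_{i-1}^\top}{\theta_{i-1}}+\sum_{j,c,\lambda}\frac{D^c}{p}\,s_{ijc}[\lambda]\,s_{ijc}[\lambda]^\top,\qquad V_i=\mathrm{wh}(Q_i),\qquad W_i=V_iW_{i-1}.$$
If $i=r$, stop.
3. Obtain the **probe** $v_i=W_iz+\sqrt{\theta_i}\,\xi_i$, where $\xi_i\sim\mathcal N(0,I)$ is independent of $z$ and the earlier probes. Section 2.4 explains how.
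4. For $c<h$ and $s=s_{ijc}$, let the **alarm step** $A_i(j,c)$ be the first $k$, or $\infty$ if there is none, such that
$$|\langle V_is,v_i\rangle_k|>2\tau\sqrt{\theta_i}\,\nu_k,\qquad \nu_k=\max\big\{\|V_is\|_k,\ \|s\|_k/\sqrt\rho,\ 1/M\big\}.$$
Set $n_i(j,0)=1$ and $n_i(j,c+1)=\min\{n_{i-1}(j,c+1),A_i(j,c)\}$.
5. Run track on $v_i/\sqrt{\theta_i}$ with the list $\{\pm(W_ia_j)[\lambda]\}_{j,\lambda}$. Let $f_i$ be $\sqrt{\theta_i}$ times its output.

Every operation here is causal, so the cascade can be run one coordinate at a time, passing through all layers at each step. In particular:

> The first $k$ rows of $V_i$ and $W_i$, and the first $k$ coordinates of $s_{ijc}$, are determined by the first $k$ coordinates of the atoms and of $v_1,\dots,v_{i-1}$.

Each $W_i$ is a lower triangular contraction with positive diagonal.

### 2.4 Producing the probes

Draw independent $\zeta_1,\dots,\zeta_r\sim\mathcal N(0,rI)$, let $\bar\zeta$ be their average, and put $y^{(i)}=y+\zeta_i-\bar\zeta$. The errors $\varepsilon^{(i)}=y^{(i)}-z$ are jointly Gaussian, with covariance $rI$ and zero cross-covariance. They are therefore independent.

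For $i<r$, let $v_i$ be $W_iy^{(i)}$ plus fresh Gaussian noise of covariance $\theta_iI-rW_iW_i^\top$. This matrix is positive definite, and its Cholesky factor generates the noise causally. Given $z$ and the earlier layers, $v_i-W_iz$ has law $\mathcal N(0,\theta_iI)$. Hence

$$z,\ \xi_1,\dots,\xi_{r-1},\ \varepsilon^{(r)}\quad\text{are independent.} \tag{3}$$

### 2.5 Producing the forecasts

Row $k$ of $W_r$ depends on the probes at step $k$, which are unavailable until $y_k$ arrives. We therefore rehearse the step with pure noise.

**Algorithm 3: forecast**

For $k=1,\dots,m$:

1. Draw $\eta\sim\mathcal N(0,I_{r-1})$. On a copy of the cascade, run step $k$ with $v_{ik}=\sqrt{\theta_i}\,\eta_i$. Let $w$ be the resulting row $k$ of $W_r$.
2. Output $\hat z_k=-w_k^{-1}\sum_{k'<k}w_{k'}y^{(r)}_{k'}$.
3. Discard the copy, observe $y_k$, and run step $k$ with the true probes.

One step costs $\lesssim m(m+p)$ operations. We count exact real arithmetic, comparisons, square roots and Gaussian draws at unit cost.

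## 3 Theory of the cascade

Put $\Sigma=I+K$ and $\kappa=1+\mathcal I+\delta$. We will show that $W_rz$ is small while most diagonal entries of $W_r$ stay near 1.

The obstacle is cancellation. Several relevant atoms may be large after whitening while their contributions to the signal cancel, so that no alarm is raised. The probes reveal little about $z$, and we show that enough randomness remains to make this unlikely.

### 3.1 A short representation of the signal

**Lemma 1.** *There are $\alpha_j\in(0,\sqrt M]$ such that the vectors $b_j=\alpha_ja_j$ satisfy $b_j^\top\Sigma^{-1}b_j\le1$, and there are constants $\beta_j\le\tau\sqrt M$ and functions $x,w$ of $z$ such that*

$$z=\sum_jx_jb_j+w,\qquad |x_j|\le\beta_j,\qquad \sum_j\beta_j+\mathbb E|w|^2\lesssim\kappa.$$

*Proof.* Define $\alpha_j^{-2}=a_j^\top\Sigma^{-1}a_j+1/M$. Since $\operatorname{tr}(K\Sigma^{-1})\le2\mathcal I$, we have

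$$\sum_j\mu_j/\alpha_j^2\le2\mathcal I+\delta+1\le2\kappa.$$

Start with $J=\emptyset$ and write $H=I+\sum_{j\in J}b_jb_j^\top$. While some $j$ has $b_j^\top H^{-1}b_j>7$, add it to $J$. Such a $j$ is not already in $J$, and adding it multiplies $\det H$ by more than $e^2$. Therefore

$$2|J|\le\log\det H\le\log\det\Big(\Sigma+\sum_{j\in J}b_jb_j^\top\Big)\le2\mathcal I+|J|,$$

and so $|J|\le2\kappa$.

At termination put $w=H^{-1}z$. Put $x_j=b_j^\top H^{-1}z$ for $j\in J$, and $x_j=0$ otherwise. Then $z=\sum_jx_jb_j+w$ and

$$\mathbb E(|x|^2+|w|^2)=\operatorname{tr}(KH^{-1})\le7\sum_j\mu_j/\alpha_j^2+\delta\le15\kappa.$$

This trace is also at most $M$. So $\beta_j=\tau(\mathbb Ex_j^2)^{1/2}$ is at most $\tau\sqrt M$, and Cauchy–Schwarz gives $\sum_j\beta_j\le6\tau\kappa$.

Finally, if some $|x_j|>\beta_j$, replace $(x,w)$ by $(0,z)$. This happens with probability at most $2M^{-7}$. Since $\mathbb E|z|^4\le3M^2$, it adds at most 1 to $\mathbb E|w|^2$. □

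### 3.2 What the probes leave undetermined

Let $\mathcal G_{i,k}$ be generated by the first $k$ coordinates of $v_1,\dots,v_{i-1}$.

**Lemma 2.** *Suppose $b^\top\Sigma^{-1}b\le1$, and let*

$$Y=\max\Big\{1,\ \max_{0\le i'<i}\|W_{i'}b\|_k/\sqrt{\theta_{i'}}\Big\}.$$

*Let $g$ be $\mathcal G_{i,k}$-measurable with $|g|\le1$. Given $\mathcal G_{i,k}$, the variable $\langle g,z\rangle$ is Gaussian with standard deviation at least $(\langle g,b\rangle-1)/(2\sqrt r\,Y)$.*

*Proof.* The likelihood of the observed coordinates is proportional to

$$\exp\Big(-\sum_{1\le i'<i}\|v_{i'}-W_{i'}z\|_k^2/(2\theta_{i'})\Big),$$

and the matrix rows appearing here are functions of those coordinates. Define $\Psi$ by $u^\top\Psi u=\sum_{1\le i'<i}\|W_{i'}u\|_k^2/\theta_{i'}$. Write $z=K^{1/2}\gamma$ with $\gamma$ standard normal. The posterior of $\gamma$ is Gaussian with precision $I+K^{1/2}\Psi K^{1/2}$. By Cauchy–Schwarz, every vector $e$ satisfies

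$$\langle g,K^{1/2}e\rangle^2\le\mathrm{Var}(\langle g,z\rangle\mid\mathcal G_{i,k})\cdot e^\top(I+K^{1/2}\Psi K^{1/2})e.$$

Take $e=K^{1/2}\Sigma^{-1}b$. Then $|e|\le1$, $K^{1/2}e=b-\Sigma^{-1}b$ and $|\Sigma^{-1}b|\le1$. Thus $\langle g,K^{1/2}e\rangle\ge\langle g,b\rangle-1$, while the last factor is at most $1+(r-1)(Y+1)^2\le4rY^2$. □

### 3.3 The atoms shrink along with the noise

This is the central step.

**Lemma 3.** *Let $\Gamma_0=(6+7\tau\sqrt r\,L)^r\rho^{h/2}$. For every $j$ and every $0\le i<r$,*

$$\mathbb E|W_ib_j|\le\Gamma_0\sqrt{\theta_i}.$$

*Proof.* Fix $j$ and drop it from the notation. Put $n_i(h+1)=\infty$, and write $\|u\|_{<n}$ for the norm over the steps before $n$. For $0\le c\le h$ define

$$Y_i(c)=\max\Big\{1,\ \max_{0\le i'\le i}\|W_{i'}b\|_{<n_i(c+1)}/\sqrt{\theta_{i'}}\Big\}.$$

Since $|b|^2\le1+M\le\theta_0$, we have $Y_0(c)=1$.

Fix $i\ge1$ and $c$, and let $s=s_{ijc}$. Write $W_{i-1}b=\alpha s+o$, where $o$ is the part before step $n_{i-1}(c)$. Set

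$$O=|o|/\sqrt{\theta_i},\qquad U=\alpha\|V_is\|_{<n_i(c+1)}/\sqrt{\theta_i}.$$

If $c=0$ then $O=0$, and otherwise $O\le\sqrt\rho\,Y_{i-1}(c-1)$. Since $n_i(c+1)\le n_{i-1}(c+1)$ and $V_i$ is a contraction,

$$Y_i(c)\le Y_{i-1}(c)+O+U. \tag{4}$$

We bound $U$ in two cases.

*Case 1: $c=h$.* Here $Q_i\succeq\rho\,s[\lambda]s[\lambda]^\top$, so (1) gives $|V_is[\lambda]|\le\rho^{-1/2}$. By (2), $|V_is|\le\max\{2|s|,1/M\}/\sqrt\rho$. Hence $U\le2Y_{i-1}(h)$.

*Case 2: $c<h$.* Fix $u\ge1$. Let $k_u$ be the first step $k$ at which $\alpha\|V_is\|_k>u\sqrt{\theta_i}$. If $U>u$, then $k_u<n_{i-1}(c+1)$ and the alarm inequality fails at step $k_u$.

Consider the disjoint events

$$\mathcal E_k=\{k_u=k<n_{i-1}(c+1),\ \ u\ge2(O+1)\}.$$

Each $\mathcal E_k$ belongs to $\mathcal G_{i,k}$. In particular, $k_u=k$ forces $n_{i-1}(c)\le k$, so $O$ is known by step $k$. On $\mathcal E_k$, the quantity $Y$ of Lemma 2 is at most $Y_{i-1}(c)$.

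On $\mathcal E_k$, let $d$ be the unit vector obtained by truncating $V_is$ after coordinate $k$ and normalizing. Let $g=W_i^\top d$. Then $g$ is $\mathcal G_{i,k}$-measurable, $|g|\le1$, and

$$\langle g,b\rangle-1\ge\alpha\|V_is\|_k-|o|-1\ge u\sqrt{\theta_i}/2.$$

Now $\langle d,v_i\rangle=\langle g,z\rangle+\sqrt{\theta_i}\langle d,\xi_i\rangle$. By Lemma 2 and (3), this is conditionally Gaussian with standard deviation at least $u\sqrt{\theta_i}/(4\sqrt r\,Y)$.

Suppose $u\ge Y$. Then $\alpha\|s\|_k/\sqrt\rho$ and $\alpha/M$ are both at most $u\sqrt{\theta_i}$, so $\nu_k=\|V_is\|_k$. Failure of the alarm inequality therefore means $|\langle d,v_i\rangle|\le2\tau\sqrt{\theta_i}$. Bounding the Gaussian density by its maximum, this has conditional probability at most $7\tau\sqrt r\,Y/u$, whatever the conditional mean. If $u<Y$, that bound exceeds 1 and holds trivially. Summing over $k$ gives

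$$\mathbb P(U>u)\le\mathbb P\big(2(O+1)>u\big)+\frac{7\tau\sqrt r}{u}\,\mathbb EY_{i-1}(c).$$

We have $U\le|b|\le M$, and the first term equals 1 for $u<1$. Integrating over $u$,

$$\mathbb EU\le2\,\mathbb EO+2+7\tau\sqrt r\,L\,\mathbb EY_{i-1}(c).$$

In both cases (4) yields

$$\mathbb EY_i(c)\le(3+7\tau\sqrt r\,L)\,\mathbb EY_{i-1}(c)+3\sqrt\rho\;\mathbb EY_{i-1}(c-1),$$

with the last term absent when $c=0$. By induction, $\mathbb EY_i(c)\le(6+7\tau\sqrt r\,L)^i\rho^{c/2}$. Taking $c=h$ finishes the proof. □

### 3.4 The signal shrinks along with the noise

**Lemma 4.** *Run track on $v=\phi+\xi$, where $\phi$ and $\mathcal U$ are fixed and $\xi\sim\mathcal N(0,I)$. If $\phi=\sum_uc_uu+w$ with $c_u\ge0$, then*

$$\mathbb E|f-\phi|^2\lesssim1+|w|^2+\sum_uc_u\log(1+Pc_u).$$

*Proof.* The final weights sum to $1+\langle\hat\phi,\chi\rangle/2$. Use $1+x\ge e^{x-x^2}$ for $|x|\le\frac12$, and then $e^x/P\ge c\,(x+1-\log(Pc))$. Each final weight satisfies

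$$\pi_u\ge P^{-1}e^{\langle u,\chi\rangle/2-1/4}\ge c_u\big(\langle u,\chi\rangle/2-\log(1+Pc_u)\big).$$

Summing over $u$, with $\Delta=\phi-\hat\phi$, gives

$$\langle\Delta-w,\chi\rangle\le X,\qquad X=2+2\sum_uc_u\log(1+Pc_u).$$

Given the past, $\chi_k$ has mean $\psi(\Delta_k)$, where $\psi=2\Phi-1$ and $\Phi$ is the normal distribution function. We have $\psi(x)^2\le x\psi(x)$ and $x\psi(x)\ge\frac12\min\{x^2,1\}$. The first of these gives $w_k\psi(\Delta_k)\le\frac12w_k^2+\frac12\Delta_k\psi(\Delta_k)$. Taking expectations,

$$\mathbb E\sum_k\min\{\Delta_k^2,1\}\le4X+2|w|^2.$$

If $|\xi_k|\le\tau$, then $|f_k-\phi_k|\le3\min\{|\Delta_k|,\tau\}$. Otherwise $|f_k-\phi_k|\le3|\xi_k|$. So

$$(f_k-\phi_k)^2\le9\tau^2\min\{\Delta_k^2,1\}+9\xi_k^2\,\mathbf 1\{|\xi_k|>\tau\}.$$

The last terms have total expectation at most 1. □

**Lemma 5.** *For $1\le i\le r$,*

$$\mathbb E|f_{i-1}-W_{i-1}z|^2\lesssim\kappa\Gamma_0\theta_{i-1},\qquad \mathbb E|W_iz|^2\lesssim\rho\,\kappa\Gamma_0\theta_i.$$

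*Proof.* We have $\mathbb E|f_0-W_0z|^2\le M\le\theta_0$. For $1\le i<r$, condition on $z$ and $v_1,\dots,v_{i-1}$. By Lemma 1 and (2), $W_iz/\sqrt{\theta_i}$ equals $W_iw/\sqrt{\theta_i}$ plus a nonnegative combination of the tracker's vectors. There is one vector for each $j$, with coefficient

$$c_j\le\beta_j\big(1+2|W_ib_j|/\sqrt{\theta_i}\big).$$

Both $P$ and $c_j$ are at most $M^{O(1)}$. Lemmas 4, 3 and 1 therefore give $\mathbb E|f_i-W_iz|^2\lesssim\kappa\Gamma_0\theta_i$, which is the first claim.

By (1), $|V_if_{i-1}|\le\sqrt{\theta_{i-1}}$. Hence

$$|W_iz|\le|W_{i-1}z-f_{i-1}|+\sqrt{\theta_{i-1}},$$

and the second claim follows from $\theta_{i-1}=\rho\theta_i$. □

### 3.5 The cost of whitening

**Lemma 6.** *For $1\le i\le r$, $\ \mathbb E\operatorname{tr}Q_i\lesssim D\rho^2\kappa\Gamma_0$.*

*Proof.* Give the pair $(j,c)$ weight $D^c/p$. Let $Z_i$ be the total weight of the pairs with $n_i(j,c)<\infty$. Then $Z_0=1$ and

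$$\operatorname{tr}Q_i\le|f_{i-1}|^2/\theta_{i-1}+|\mathcal S|\,Z_{i-1}.$$

Lemma 5 bounds the expectation of the first term. Also, $Z_i-Z_{i-1}$ is at most $D$ times the weight of the pairs that raise an alarm in layer $i$. It suffices to show that this weight has expectation $\lesssim\rho^2\kappa\Gamma_0$.

An alarm for $s=s_{ijc}$ at step $k$ requires one of two events.

- *The noise is large:* $|\langle V_is,\xi_i\rangle_k|>\tau\nu_k$. Since $V_is$ is independent of $\xi_i$, this occurs at some $k$ with probability at most $2M^{-7}$. The pairs with $c<h$ have total weight at most $hM^2$, so the expected contribution is at most 1.
- *The signal is large:* $|\langle V_is,W_iz\rangle_k|>\tau\sqrt{\theta_i}\,\nu_k$. The scale given by (2) satisfies $\lambda\le2\sqrt\rho\,\nu_k$. Since $V_i$ is lower triangular and $\tau\ge2$, it follows that $\langle V_is[\lambda],W_iz\rangle_k^2>\theta_i/\rho$.

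Let $q=1+\lceil\log_2m\rceil$. Each set $\{1,\dots,k\}$ is a disjoint union of at most $q$ dyadic intervals, and each step lies in at most $q$ such intervals. Write $(W_iz)_J$ for the restriction to a dyadic interval $J$. An alarm of the second kind implies

$$\theta_i/\rho\le q\sum_{\lambda,J}\big\langle V_is[\lambda],(W_iz)_J\big\rangle^2.$$

Multiply by the weights, sum over pairs, and use $V_iQ_iV_i^\top\preceq I$. These alarms have total weight at most

$$\frac{\rho q}{\theta_i}\sum_J|(W_iz)_J|^2\le\frac{\rho q^2|W_iz|^2}{\theta_i}.$$

Lemma 5 completes the proof. □

### 3.6 Accuracy of the forecasts

**Theorem 1 (Forecasting with any dictionary).** *In the dictionary model of Definition 1, Algorithm 3 uses $m^2(m+p)(\log M)^{O(1)}$ operations and satisfies*

$$\mathbb E\sum_{k=1}^m\min\{1,(\hat z_k-z_k)^2\}\le\Gamma(M)\,(1+\mathcal I+\delta).$$

*Proof.* We first analyze a forecast made in hindsight, and then compare it with the rehearsal.

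1. *The forecast in hindsight.* Let $W=W_r$, and let $z_k^\circ$ be the forecast computed from the true row $k$ of $W$. Then
$$W_{kk}(z_k-z_k^\circ)=(Wz)_k+\sum_{k'<k}W_{kk'}\varepsilon^{(r)}_{k'}.$$
By (3), given $(z,W)$ the last sum has mean zero. Its variance is at most $r(1-W_{kk}^2)$, because the rows of $W$ have norm at most 1. Treating $W_{kk}^2\ge\frac12$ and $W_{kk}^2<\frac12$ separately,
$$\mathbb E\big[\min\{1,(z_k^\circ-z_k)^2\}\mid z,W\big]\le2(Wz)_k^2+2r(1-W_{kk}^2).$$
By (1), $\sum_k(1-W_{kk}^2)\le-\sum_k\log W_{kk}^2\le\sum_i\operatorname{tr}Q_i$. Lemmas 5 and 6 show that the total expected loss in hindsight is $\lesssim D\rho^2\kappa\Gamma_0$.

2. *The rehearsal.* Condition on $z$, $y^{(r)}$ and the first $k-1$ coordinates of the probes. The loss at step $k$ is now a fixed function $F(\eta)\in[0,1]$ of $\eta=(v_{ik}/\sqrt{\theta_i})_{i<r}$.

   In the rehearsal, $\eta$ has the standard normal density $p_0$. In the true run it has a density $p_1$ under which each $\eta_i$, given its predecessors, is normal with variance 1 and mean $(W_iz)_k/\sqrt{\theta_i}$. We have $p_0\le2p_1+2(\sqrt{p_1}-\sqrt{p_0})^2$ and $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{KL}(p_1\|p_0)$. Therefore
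$$\int Fp_0\le2\int Fp_1+2\,\mathrm{KL}(p_1\|p_0)=2\int Fp_1+\sum_{i<r}\mathbb E_{p_1}(W_iz)_k^2/\theta_i.$$
After summing over $k$ and taking expectations, the last term becomes $\sum_{1\le i<r}\mathbb E|W_iz|^2/\theta_i$. This is $\lesssim\rho\kappa\Gamma_0$ by Lemma 5.

The total expected loss is thus $\lesssim D\rho^2\Gamma_0\kappa$. Finally,

$$\log(D\rho^2\Gamma_0)=O(\log D+r\log L+h\log\rho)=O\big(L^{2/3}(\log L)^{1/3}\big).\qquad\square$$

**Corollary 1 (Online sparse regression).** *Suppose $z$ is a combination of $\ell\ge1$ unknown atoms, with independent centered Gaussian coefficients of total variance at most $M/m$. Then the loss in Theorem 1 is at most $\Gamma(M)\,\ell$, for every fixed dictionary and support.*

*Proof.* Here $\delta=0$ and $K$ has rank at most $\ell$, so $2\mathcal I\le\ell\log(1+M)$. □

## 4 Stationary kernels and LEG kernels

### 4.1 Forecasting with an unknown stationary kernel

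By Bochner's theorem, a continuous real stationary kernel can be written $C(t)=\int_{[0,\infty)}\cos(\omega t)\,dF(\omega)$ for a finite measure $F$. We do not assume that $C$ is integrable or that $F$ has a density.

**Theorem 2.** *Let $m,\sigma,T,\Omega$ and $S\ge1$ be given, and put $M=16mS(1+T\Omega)$. There is a forecaster using $\mathrm{poly}(M)$ operations with the following property. Let $z$ be any centered stationary Gaussian Process with a continuous kernel such that*

$$C(0)\le S\sigma^2,\qquad F\big((\Omega,\infty)\big)\le\sigma^2/m.$$

*Let $t_1,\dots,t_m\in[0,T]$ be any fixed times, in any order, with $t_k$ revealed at step $k$. Let $y_k=z(t_k)+\varepsilon_k$ with independent $\mathcal N(0,\sigma^2)$ noise. Then the forecaster's densities and point forecasts $\tilde z_k$ satisfy*

$$\mathcal R\le\Gamma(M)(1+\mathcal I),\qquad \mathbb E\sum_k\big(\tilde z_k-z(t_k)\big)^2\le\Gamma(M)\,S\,(\sigma^2+\mathcal V).$$

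*If the times are integers, one may take $\Omega=\pi$ and drop the condition on the tail of $F$.*

*Proof.* Rescale so that $\sigma=1$, and write $z_k=z(t_k)$. Let $c_\omega=(\cos\omega t_k)_k$ and $s_\omega=(\sin\omega t_k)_k$, so that

$$K=\int(c_\omega c_\omega^\top+s_\omega s_\omega^\top)\,dF(\omega).$$

The integrand has trace $m$ and is $4mT$-Lipschitz in nuclear norm. Discard the frequencies above $\Omega$, and round the others down to multiples of $1/(4mST)$. Each operation changes $K$ by at most 1 in nuclear norm. The resulting sines and cosines satisfy Definition 1 with $p\le2+8mST\Omega$ and $\delta=2$. At integer times, aliasing lets us replace $F$ by a measure on $[0,\pi]$.

Let $\hat z_k$ be the output of Algorithm 3, and put $e_k=\min\{1,(\hat z_k-z_k)^2\}$. Theorem 1 gives $\mathbb E\sum_ke_k\le\Gamma(M)(1+\mathcal I)$. Put $X_k=(z_k^2/S)\,\mathbf 1\{|z_k|>\tau\sqrt S\}$, and note that $\mathbb E\sum_kX_k\le1$.

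For the density, take

$$q_k=\big(1-\tfrac1{2m}\big)\mathcal N(\hat z_k,1)+\tfrac1{2m}\mathcal N(0,S).$$

The noise $\varepsilon_k$ is independent of $(z_k,\hat z_k)$. Bounding $q_k$ below by either component, the conditional excess loss is at most

$$\min\Big\{\frac1m+\frac{(\hat z_k-z_k)^2}2,\ \ \log(2m\sqrt S)+\frac{z_k^2}{2S}\Big\}\le\frac1m+O(L)\,e_k+X_k.$$

Summing over $k$ proves the first bound.

For the point forecast, clip $\hat z_k$ to $[-\tau\sqrt S,\tau\sqrt S]$. Then $(\tilde z_k-z_k)^2\le4\tau^2Se_k+4SX_k$. Sum over $k$ and use $\mathcal I\le\mathcal V/2$. □

When $S$ and $T\Omega$ are polynomial in $m$, the running time is polynomial in $m$ and $\Gamma(M)=m^{o(1)}$. If the Bayes excess loss then grows like $m^a$, ours grows like $m^{a+o(1)}$. By Proposition 1, this exponent is optimal for each individual kernel and sequence of times.

### 4.2 LEG kernels

A scalar LEG process of rank $\ell$ has signal kernel $C(t)=Be^{-|t|G/2}B^\top$. Here $G=NN^\top+R-R^\top$ is $\ell\times\ell$ and $B$ is a row vector [1].

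**Corollary 2.** *Suppose $BB^\top\le S\sigma^2$ and $\|G\|\le g$. With $\Omega=mSg$, at any fixed times in $[0,T]$, the forecaster of Theorem 2 satisfies*

$$\mathcal R\le\Gamma(M)\big(\ell+\sqrt{mST}\,\|N\|_F\big).$$

*It is not given $\ell$, $N$, $R$ or $B$.*

*Proof.* Take $\sigma=1$. Since $e^{-tG/2}$ is a contraction for $t\ge0$, we have $C(0)-C(t)\le Sgt/2$. The average of $1-\cos\omega t$ over $0\le t\le2/\Omega$ is at least $\frac12$ when $\omega>\Omega$. Hence

$$F\big((\Omega,\infty)\big)\le\Omega\int_0^{2/\Omega}\big(C(0)-C(t)\big)\,dt\le Sg/\Omega=1/m,$$

and Theorem 2 applies.

It remains to bound $\mathcal I$, which does not depend on the order of the times. Sort them, and let $P$ be the state covariance of the Kalman filter, starting from $I$. Put $\gamma=\|N\|_F^2$ and $P_\eta=P+\eta I$ for $\eta>0$. Between observations,

$$\dot P_\eta=-\tfrac12(GP_\eta+P_\eta G^\top)+(1+\eta)NN^\top,\qquad\text{so}\qquad \frac{d}{dt}\log\det P_\eta\le\frac\gamma\eta.$$

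At an observation with $v=BPB^\top$, the determinant of $P_\eta$ is multiplied by

$$1-\frac{BPP_\eta^{-1}PB^\top}{1+v}\le\frac{1+\eta S}{1+v},$$

because $PP_\eta^{-1}P\succeq P-\eta I$. The determinant starts at $(1+\eta)^\ell$ and never falls below $\eta^\ell$. Therefore

$$2\mathcal I=\sum\log(1+v)\le\ell\log(1+1/\eta)+\gamma T/\eta+mS\eta.$$

Choosing $\eta=\max\{1/(mS),\sqrt{\gamma T/(mS)}\}$ gives $2\mathcal I\le\ell\log(1+mS)+2\sqrt{mST\gamma}+1$. □

The case $N=0$ covers sums of sinusoids with Gaussian amplitudes. The bound is then $\ell\,\Gamma(M)$, however close the frequencies are and however badly the times alias them.

### 4.3 Connections to earlier work

**Known or fitted kernels.** Bounds in terms of $\mathcal I$ for a known kernel are classical [2]. Spectral mixture kernels [3] and LEG kernels [1] are fitted by nonconvex optimization. Meyer and Musco [4] bound the statistical cost of tuning such kernels when the learner chooses the sample times. Their estimator searches a set whose size is exponential in the number of mixture components.

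**Equally spaced times.** Efficient methods with nearly optimal guarantees exist for learning a Kalman predictor [5, 6] and for denoising line spectra [7, 8]. They rely on the shift structure of the grid, which arbitrary times lack.

**Arbitrary times.** Consider $\ell$ sinusoids at bounded signal-to-noise ratio. Exponentiated gradient [9] over a frequency grid runs in polynomial time, but its guarantee on cumulative squared error grows like $\sqrt m$. Exponential weights with a sparsity prior [10] achieve $\ell$ times logarithmic factors. For general designs, the implementations we know of take time at least exponential in $\ell$. Theorem 2 gives $\ell M^{o(1)}$ in polynomial time, with an exponent independent of $\ell$.

**Sparse regression.** The closest work in spirit is that of Chandrasekaran, Meka and Stavropoulos [11]. They treat arbitrary designs offline when the support is uniformly random, with a total prediction error bound that grows like $\sqrt m$. Corollary 1 is online, allows every support, and uses randomness in the coefficients. For worst-case coefficients, finding an approximately sparse fit is hard under standard complexity assumptions [12].

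**Borrowed ideas.**

- Preconditioning a dictionary before applying an $\ell_1$ method appears in [11, 13].
- Adding noise to limit what adaptive queries reveal comes from adaptive data analysis [14]. The decreasing noise levels are in the spirit of stochastic localization [15].
- Splitting Gaussian data into independent copies is standard [16].
- The promotion of atoms resembles Clarkson's reweighting [17].
- The tracker uses the product update of [18] and the duality argument of coin betting [19].
- The dyadic decomposition in Lemma 6 is the Rademacher–Menshov argument.

## 5 Extensions

Three extensions follow directly.

- *Vector outputs.* Suppose each step observes one of $n$ output coordinates, chosen in advance, with independent noise of variance $\sigma^2$. Suppose each coordinate meets the conditions of Theorem 2. Run one forecaster per coordinate. Passing to a principal submatrix of $K$ cannot increase $\mathcal I$, so the bounds hold with an extra factor $n$.
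- *Inputs in $[0,T]^d$.* Use a frequency grid in $[-\Omega,\Omega]^d$, and assume spectral mass at most $\sigma^2/m$ outside that cube. The proof of Theorem 2 goes through with $M=(O(dmS(1+T\Omega)))^d$, which is polynomial for fixed $d$.
- *Interpolation.* Suppose the times are independent draws from any distribution on $[0,T]$, independent of $z$ and the noise. Use the forecasting rule from a uniformly random step. Its expected squared error at a fresh time is at most $\Gamma(M)S(\sigma^2+\mathbb E\mathcal V)/m$.

The results have the following limitations.

- The guarantee is multiplicative. It says little when $\mathcal I$ is proportional to $m$, as for a strongly damped process observed over a long span.
- The times may not depend on earlier values of $y$. Such dependence would reveal information about $z$ that Lemma 2 does not account for.
- The algorithm produces forecasts and does not estimate the kernel. Its running time is polynomial rather than linear, and we have not analyzed rounding errors.
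- The factor $\Gamma(M)$ is large at practical sizes. We do not know whether it can be replaced by a power of $\log M$.
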